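# Convex Losses for Q-Learning from Repeated Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the optimal action values of a Markov decision process, suitably encoded, exactly minimize a convex loss that sees several independent transitions from each state-action pair. The usual objectives give up either convexity or exactness: the double-sampled Bellman error is not convex, and sampled penalties for the Bellman linear program are biased. For episodic problems with $k$ actions, we construct an exact convex loss that uses two transitions and $3k-1$ outputs per state. Discounted problems have a sharp threshold: exact convex losses exist at every level of data coverage if and only if the discount factor is at most $1/k$. Above the threshold, no finite number of transitions and no encoding of the action values suffices. Even there, we give a convex quadratic loss whose bias is exponentially small in its number of outputs, so the number of transitions per pair need not grow with the target accuracy.

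## 1 Introduction

To fit a classifier, one averages a convex loss over the data and minimizes it. Surrogate risk theory says when the population minimizer makes optimal decisions [3]. One would like to fit the optimal action-value function $Q^\star$ of a Markov decision process (MDP) in the same way, but there are two obstacles. The Bellman equation contains a conditional expectation, so squaring a sampled residual adds a penalty on the variance of the next state's value. It also contains a maximum, so the squared residual is not convex. Baird [2] removed the first obstacle by multiplying the residuals of two independent transitions. The second remains [14].

This paper studies whether repeated transitions, which a resettable simulator provides, can remove both.

Most convex objectives for control start from the linear program of Manne [18] and its approximate version [8]. Its constraints contain conditional expectations, and there are three common ways to handle them.

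- Substituting a sampled transition gives the empirical losses of relative entropy policy search [20], logistic Q-learning [4], and OptiDICE [15]. These are convex, but biased when transitions are random. Averaging $m$ transitions reduces the bias of such objectives only polynomially in $m$ [11].
- Keeping the multipliers gives a saddle-point problem and requires a model for density ratios [26].
- Averaging the constraints against test functions gives a relaxation whose accuracy depends on those functions [16].

In supervised problems, by contrast, losses built from several conditionally independent responses are known to recover targets that single-response losses cannot [5, 6]. For multistage decisions from single trajectories, Laha et al. [13] exhibit failures of standard convex surrogates and turn to nonconvex ones.

Is there, then, a convex loss on finitely many transitions whose minimizer gives $Q^\star$ exactly? When there is none, must the number of transitions grow as we ask for less bias? To our knowledge both questions have been open.

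We answer the first for losses whose optimal score at a state is a fixed encoding of that state's action values. In episodic problems, two transitions suffice at every horizon (Theorem 1). In discounted problems with $k$ actions, such losses exist for every coverage constant exactly when $k\gamma\le1$ (Theorem 2). The impossibility half allows any number of transitions and any score dimension, and assumes no smoothness.

The answer to the second question is no. With a fixed number of transitions, $O(k\log(1/\epsilon))$ outputs reduce the bias to $\epsilon$ at any discount factor (Theorem 3). Finally, if only the expected loss must be convex, two transitions give consistency and a dimension-free guarantee for stochastic gradient descent (Proposition 2).

## 2 Preliminaries

An MDP has a finite state space $\mathcal S$, actions $[k]$, and an initial distribution $\rho$. None of our losses or bounds depends on $|\mathcal S|$. Action $a$ in state $s$ produces a reward $R\in[0,1]$ with mean $r(s,a)$ and a successor $S'$. Write
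$$Pv(s,a)=\mathbb E[v(S')\mid s,a],\qquad Tq=r+\gamma P\max_b q(\cdot,b).$$
Then $Q^\star=TQ^\star$ and $V^\star=\max_aQ^\star(\cdot,a)$. Let $\mathrm{Reg}(q)$ be the optimal expected return from $\rho$ minus that of a policy greedy for $q$.

The data are drawn from a distribution $\mu$ on state-action pairs, and $\nu$ denotes the resulting law of the successor. We write $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$ for the $L^2$ norms, and $x_\pm=\max\{\pm x,0\}$. We consider two settings, each with a coverage condition of the usual concentrability type [19].

(i) *Episodic.* Here $\gamma=1$, each state has a stage $h(s)\in[H]$, and $\rho$ is supported on stage one. A transition either advances the stage by one or ends the episode, and it must end the episode at stage $H$. Terminal values are zero. We assume
$$\rho(s)+\nu(s)\le C\mu(s,a)\quad\text{for all nonterminal }s\text{ and all }a.\tag{E}$$

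(ii) *Discounted.* Here $0<\gamma<1$. Let $d^\pi_\xi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(S_t=s)$ when $S_0\sim\xi$. We assume
$$d^\pi_\xi(s)\le C\mu(s,a)\quad\text{for all }s,a,\text{ all stationary }\pi,\text{ and }\xi\in\{\rho,\nu\}.\tag{D}$$

Every $\mu$ with full support satisfies the relevant condition for some finite $C$, and necessarily $C\ge1$.

### 2.1 Losses on repeated transitions

An observation is $Z=(S,A,(R_i,S_i')_{i=1}^m)$, where $(S,A)\sim\mu$ and the $m$ transitions are conditionally independent. A *score function* is a map $f:\mathcal S\to\mathcal K$ into a convex set.

A *loss* $\varphi(f;Z)$ is a real function of the action, the rewards, and the scores $f(S),f(S_1'),\dots,f(S_m')$. It sees states only through their scores, except that an episodic loss also knows the stage and which successors are terminal. The loss is *convex* if it is jointly convex in the scores for every value of its other arguments. Its risk is $L(f)=\mathbb E\,\varphi(f;Z)$, and $L^\star=\inf_fL(f)$.

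Throughout, $y_i=R_i+\gamma v(S_i')$, and a bar denotes an average over the $m$ transitions.

**Example 1 (Bellman error).** For $m\ge2$, abbreviating $q(S,A)$ by $q$, define
$$U(q,v)=\frac1{m(m-1)}\sum_{i\ne l}(q-y_i)(q-y_l)=(q-\bar y)^2+\frac{\bar y^2-\overline{y^2}}{m-1}.\tag{1}$$
Its conditional mean is $\delta(S,A)^2$, where $\delta=q-r-\gamma Pv$. Taking $v=\max_aq(\cdot,a)$ gives a risk minimized by $Q^\star$. Both the maximum and the term $-\overline{y^2}$ destroy convexity.

**Example 2 (Sampled linear program).** The loss $v(S)+\lambda(\bar y-v(S))_+$ is convex. Take one state, one action, and fair Bernoulli rewards. At the minimizer, $(1-\gamma)v$ is a quantile of $\bar R$ at level $1-1/(\lambda(1-\gamma))$. For any fixed $\lambda>2/(1-\gamma)$, the bias has order $m^{-1/2}$.

We ask for the strengths of both examples, and we allow auxiliary outputs.

**Definition 1.** A loss is *exact* on a family of MDPs and data distributions if there is an *encoder* $\iota:\mathbb R^k\to\mathcal K$ with the following properties, where $\iota\circ q$ denotes the score function $s\mapsto\iota(q(s,\cdot))$.

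1. Throughout the family, $\iota\circ Q^\star$ minimizes $L$ over all score functions.
2. Throughout the family, $\iota\circ q$ minimizes $L$ only if $q=Q^\star$ on the support of $\mu$.
3. For a fixed action and fixed rewards, the loss is bounded when its scores range over the image under $\iota$ of a bounded set.

## 3 Exact convex losses

### 3.1 Failure without auxiliary outputs

Repeated transitions do not suffice if the scores are the action values themselves.

**Proposition 1.** *Let $H=k=2$, $C>4$, and $m\ge1$. No convex loss on $\mathcal K=\mathbb R^2$ is exact under (E) with the identity encoder.*

The reason is that averaging two solutions of a Bellman equation can produce a table that overestimates the maximum. Appendix C.2 gives the proof. The auxiliary outputs we introduce next let a loss detect such averaging.

### 3.2 Two transitions suffice for episodic problems

A score consists of action values $q\in\mathbb R^k$, running maxima $z_2,\dots,z_k$, and a vector $t\in\mathbb R^k$. Set $z_1=q_1$ and $v=z_k$. Let $\mathcal K\subset\mathbb R^{3k-1}$ be the polyhedral cone on which $z_b\ge z_{b-1}$ and $z_b\ge q_b$ for $b\ge2$. A terminal successor has score zero. The encoder is
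$$\iota(q)=\Big(q,\ \big(\max_{a\le b}q_a\big)_{b=2}^k,\ (q_b^2)_{b=1}^k\Big).\tag{2}$$
Define the convex function
$$\Psi(q,z,t)=\sum_{b=2}^k(z_b-z_{b-1}-q_b)^2-\sum_{b=1}^kt_b.$$
With $q_A$ and $t_A$ denoting outputs at $S$, our loss for $m=2$ is
$$\varphi=(2C)^{h(S)}\Big\{(q_A-y_1-y_2)^2+\max\{q_A^2,t_A\}+\sum_{i=1}^2\big[\Psi(f(S_i'))-2R_iv(S_i')-R_i^2\big]\Big\}.\tag{3}$$
Every term is convex in the scores.

**Theorem 1.** *For all $H$, $k$, and $C$, the loss (3) is exact under (E), with encoder (2). Moreover $L^\star=0$, and every score function $f=(q,z,t)$ satisfies*
$$\mathbb E_\mu\big[(2C)^{h(S)}(q-Tq)^2\big]\le\frac{k+1}4L(f),\qquad \mathrm{Reg}(q)\le\sqrt{(k+1)L(f)}.$$

The proof, in Appendix B.2, rests on the identity
$$2(z-x)(z-y)=(z-x-y)^2+z^2-x^2-y^2.\tag{4}$$
The product on the left serves two purposes. When $x$ and $y$ are independent targets, it is the double-sampled squared residual. When $z\ge x,y$, it is the complementarity gap [7] for the equation $z=\max\{x,y\}$.

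In either use, (4) supplies curvature in the output and needs curvature in the inputs. We therefore move curvature from each stage to the preceding one, much as one does in convex decompositions of Gaussian graphical models [17]. The amount to move depends on the unknown ratio $\nu(s)/\mu(s,a)$. Minimizing over the outputs $t$ selects the right amount.

The theorem gives consistency over any function class containing $\iota\circ Q^\star$, with no assumption of closure under $T$. Its weights are exponential in the horizon, as are the density ratios that (E) permits.

### 3.3 A sharp threshold for discounted problems

A discounted problem has no last stage from which to draw curvature. Whether a construction still exists depends on the product $k\gamma$.

Keep the scores of Section 3.2, and set
$$W=v^2+\Psi,\qquad \lambda=\frac{2C}{1-\gamma},\qquad\beta=\gamma^2+\frac1\lambda.$$
With $\overline W$ the average of $W$ over the successors, define
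$$\varphi=(m-1)U(q,v)+\overline W+\lambda\big(\beta\overline W-q_A^2+t_A\big)_+.\tag{5}$$

**Theorem 2.** *Fix $k\ge1$ and $0<\gamma<1$.*

*(i) Suppose $k\gamma\le1$. For every $C\ge1$ and every $m\ge1+\lambda^2$, the loss (5) is convex and exact under (D). Moreover $L^\star=0$, and every score function satisfies*
$$\|q-Tq\|_\mu^2\le\frac{k+1}2L(f),\qquad\mathrm{Reg}(q)\le\frac{\sqrt{2C(k+1)L(f)}}{1-\gamma}.$$

*(ii) Suppose $k\gamma>1$. There is a finite $C_0(k,\gamma)$ such that, for $C>C_0$, no convex loss is exact under (D). This holds for every $m$, every convex score set, and every encoder.*

See Appendices B.3 and C.3 for the proofs. With $k=1$, part (i) gives an exact convex loss for evaluating a Markov reward process at every discount factor. The obstruction in part (ii) thus comes from the choice among actions.

The threshold has an informal explanation. Consider a rare upward perturbation of the values along a chain whose actions are all tied. Moving one step backward multiplies the size of the perturbation by $\gamma$. Its probability can grow by a factor $k$, because the maximum responds to a perturbation of any action. Coverage also allows the data weight to grow by nearly $1/\gamma$. The weighted second moment can therefore grow by nearly $k\gamma^2/\gamma=k\gamma$ per step.

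## 4 Consistency above the threshold

Most discounted control problems have $k\gamma>1$. We give two relaxations of exactness that apply to them.

### 4.1 Exponentially small bias

Use $J$ heads $(v_j,q_j)\in\mathbb R\times\mathbb R^k$, constrained by $q_{j,a}\le v_j$, and set $v_0=0$. Define
$$\varphi=\sum_{j=1}^J4^{1-j}\Big\{U(q_j,v_j)+\frac4{m-1}\,\overline{(v_j-v_{j-1})^2}\Big\},\tag{6}$$
where the last average is over the successors. This loss does not depend on $C$.

The heads resemble proximal point iterates [21], and chains of value functions have also been used to stabilize temporal-difference learning [22]. Here all heads minimize one objective jointly, with no frozen targets.

**Theorem 3.** *For all $m\ge2$ and $J\ge1$, the loss (6) is a convex quadratic. Under (D), with $\kappa=C/(1-\gamma)^2$, every score function satisfies*
$$\|q_J-Q^\star\|_\mu\le\frac4{1-\gamma}\Big(1+\frac{m-1}{4\kappa}\Big)^{-J}+2^{J-1}\sqrt{m\,\big(L(f)-L^\star\big)}.$$

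We prove this in Appendix D.1. Even with two transitions, the bias decays exponentially in $J$. With more transitions, all constants become polynomial.

**Corollary 1.** *Let $0<\epsilon<1$, $m\ge4\kappa+1$, and $J=\lceil\log_2\frac8{(1-\gamma)\epsilon}\rceil$. If*
$$L(f)-L^\star\le\frac{(1-\gamma)^2\epsilon^4}{256m},$$
*then $\|q_J-Q^\star\|_\mu\le\epsilon$ and $\mathrm{Reg}(q_J)\le C\epsilon/(1-\gamma)$.*

Indeed, each term in Theorem 3 is then at most $\epsilon/2$, and Lemma 1 gives the regret bound. Example 2 needs order $\epsilon^{-2}$ transitions per pair for this accuracy, whereas $m$ here does not depend on $\epsilon$.

### 4.2 Convex risks and restricted classes

Stochastic gradient methods need convexity only of the risk. This weaker requirement is easier to meet. We combine double sampling with two standard devices: separate state and action values in the linear program [4], and the variational formula for an absolute value [1].

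Take $m=2$, unconstrained scores $(v,q)$, a scalar $\eta>0$, and $\lambda=3C/(1-\gamma)$. Set
$$\varphi=v(S_1')+\lambda\Big\{\big(q(S,A)-v(S)\big)_++\frac{U(q,v)}{2\eta}+\frac\eta2\Big\}.\tag{7}$$

**Proposition 2.** *Under (D), the risk of (7) is jointly convex in $(v,q,\eta)$, its infimum is $L^\star=\mathbb E_\nu V^\star$, and*
$$\mathbb E_\mu|q-Q^\star|\le L(v,q,\eta)-L^\star.$$
*Suppose further that $v_\theta(s)=\langle\theta,\chi(s)\rangle$ and $q_\theta(s,a)=\langle\theta,\chi(s,a)\rangle$ for features of norm at most one, and that some $\theta^\star$ of norm at most $B\ge1$ represents $(V^\star,Q^\star)$. Then averaged projected stochastic gradient descent on $n$ observations, with $\eta=3Bn^{-1/4}$, returns $\hat q$ satisfying*
$$\mathbb E\,\mathrm{Reg}(\hat q)\le\frac{20\,C^2B}{(1-\gamma)^2}\,n^{-1/4}.$$

The proof is in Appendix D.2. The guarantee uses neither closure under Bellman updates [19] nor a density-ratio class [26]. It also avoids the nonconvex optimization in earlier analyses of double sampling [9], at the price of assuming that $V^\star$ is realizable along with $Q^\star$.

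## 5 Discussion and future work

With repeated transitions, exact convex Q-learning is possible at every finite horizon, and for discount factors up to $1/k$. Several questions remain.

**Scores that depend on the data distribution.** Theorem 2(ii) concerns optimal scores that encode $Q^\star(s,\cdot)$. It does not exclude auxiliary outputs that depend on $\mu$ or on other features of the MDP, as the heads in Theorem 3 do. We do not know whether finitely many such outputs can remove the bias entirely when $k\gamma>1$.

**The number of transitions.** Theorem 2(i) and Corollary 1 take $m$ polynomial in $C$ and $(1-\gamma)^{-1}$. We have no matching lower bounds.

**Misspecified classes.** The comparison inequalities hold for every score function, so the approximation error of a restricted class enters through its excess risk. That error includes the auxiliary outputs. It would be useful to know when these are as easy to represent as $Q^\star$.

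## A Standard estimates

The first lemma collects familiar regret bounds [12, 25]. Let $\pi^\star$ be a deterministic optimal policy.

**Lemma 1.** *Let $\pi$ be greedy for $q$, and let $e=q-Tq$. In either setting,*
$$\mathrm{Reg}(q)\le\mathbb E_\pi\sum_t\gamma^t|e(S_t,A_t)|+\mathbb E_{\pi^\star}\sum_t\gamma^t|e(S_t,A_t)|.$$
*Under (D), the regret is at most $\frac{2\sqrt C}{1-\gamma}\|e\|_\mu$, and also at most $\frac C{1-\gamma}\mathbb E_\mu|q-Q^\star|$. Under (E) or (D), if $e=0$ on the support of $\mu$, then $q=Q^\star$ there.*

*Proof.* For any policy, telescoping shows that $\mathbb E\sum_t\gamma^te(S_t,A_t)$ is at most $\mathbb E_\rho\max_aq(\cdot,a)$ minus the policy's return. Equality holds for $\pi$. Subtracting gives the first bound, and Cauchy–Schwarz with (D) gives the second.

For the third, the performance difference identity reads
$$\mathrm{Reg}(q)=\frac1{1-\gamma}\sum_sd_\rho^\pi(s)\big[V^\star(s)-Q^\star(s,\pi(s))\big].$$
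By greediness, the bracket is at most $\sum_a|q-Q^\star|(s,a)$. Now apply (D).

Finally, either coverage condition implies that all actions are supported at every nonterminal successor of a supported pair. The last claim follows by backward induction, or by contraction in the supremum norm over the support. ∎

**Lemma 2.** *Assume (D), and set $w_v(s,a)=\big(r(s,a)+\gamma Pv(s,a)-v(s)\big)_+$. For $p\in\{1,2\}$,*
$$\mathbb E_\nu(V^\star-v)_+^p\le\frac C{(1-\gamma)^p}\,\mathbb E_\mu w_v^p.$$

*Proof.* We have $(V^\star-v)(s)\le w_v(s,\pi^\star(s))+\gamma P(V^\star-v)(s,\pi^\star(s))$. Iterating gives
$$(V^\star-v)_+(s)\le\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi^\star}[w_v(S_t,A_t)\mid S_0=s].$$
Apply Jensen's inequality, integrate against $\nu$, and use (D). ∎

## B Proofs for the exact losses

### B.1 Common identities

For a score $(q,z,t)\in\mathcal K$, define
$$G=\sum_{b=2}^k(z_b-z_{b-1})(z_b-q_b)\ge0,\qquad u_b=q_b^2-t_b.$$
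Both $G$ and $u$ vanish on the image of the encoder (2). Applying (4) to each term of $G$ and telescoping gives
$$W=v^2+\Psi=2G+\sum_bu_b.\tag{8}$$

Let $g_b=z_b-\max\{z_{b-1},q_b\}\ge0$. Then $G\ge\sum_bg_b^2$, and induction on $b$ gives $0\le v-\max_aq_a\le\sum_bg_b$. Hence $(v-\max_aq_a)^2\le(k-1)G$. Since $q-Tq=\delta+\gamma P(v-\max_aq_a)$, the inequalities of Jensen and Cauchy–Schwarz yield
$$(q-Tq)^2\le\Big(|\delta|+\sqrt{(k-1)PG}\Big)^2\le\frac{k+1}2\big(\delta^2+2PG\big).\tag{9}$$

### B.2 Proof of Theorem 1

**Part 1: the risk.** We have $\max\{q_A^2,t_A\}=q_A^2+(u_A)_-$. By (8), the $i$th summand in (3) equals $W(S_i')-y_i^2$. Identity (4) therefore gives
$$\varphi=(2C)^{h(S)}\Big\{2U(q,v)+(u_A(S))_-+\sum_{i=1}^2\Big[2G(S_i')+\sum_bu_b(S_i')\Big]\Big\}.$$
Take expectations, and collect the terms containing $u=u_b(s)$ for a state $s$ at stage $h$. By (E), they satisfy
$$(2C)^h\mu(s,b)\,u_-+2(2C)^{h-1}\nu(s)\,u\ \ge\ 2(2C)^{h-1}\nu(s)(u_-+u)\ \ge\ 0.$$
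Consequently
$$L(f)\ge2\,\mathbb E_\mu\big[(2C)^{h(S)}(\delta^2+2PG)\big].$$
Together with (9), this proves the first inequality of the theorem.

At $\iota\circ Q^\star$ we have $\delta=G=u=0$, so the risk is zero and $L^\star=0$. By Lemma 1, every minimizer has $q=Q^\star$ on the support of $\mu$. The boundedness condition holds by continuity. Thus the loss is exact.

**Part 2: the regret.** By induction on $h$ using (E), any policy visits a pair $(s,a)$ at stage $h$ with probability at most $C^h\mu(s,a)$. Put $E_h=\mathbb E_\mu[(q-Tq)^2\mathbf 1\{h(S)=h\}]$. Lemma 1 and Cauchy–Schwarz give
$$\mathrm{Reg}(q)\le2\sum_h\sqrt{C^hE_h}\le2\Big(\sum_h2^{-h}\Big)^{1/2}\Big(\sum_h(2C)^hE_h\Big)^{1/2}\le\sqrt{(k+1)L(f)}.\qquad∎$$

### B.3 Proof of Theorem 2(i)

**Part 1: convexity.** The loss is the maximum of
$$\varphi_1=(m-1)U+\overline W\qquad\text{and}\qquad\varphi_2=\varphi_1+\lambda(\beta\overline W-q_A^2+t_A).$$
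By (1),
$$\varphi_1=(m-1)(q_A-\bar y)^2+\Big[\bar y^2+\big(\overline{v^2}-\overline{y^2}\big)+\overline\Psi\Big].$$
The bracket is convex because $\gamma<1$, so $\varphi_1$ is convex.

The function $\overline W-\bar v^2=(\overline{v^2}-\bar v^2)+\overline\Psi$ is also convex. For $\varphi_2$ it is thus enough to show that the quadratic form
$$(m-1)(q_A-\gamma\bar v)^2+\lambda\beta\bar v^2-\lambda q_A^2$$
is nonnegative. Write $q_A=(q_A-\gamma\bar v)+\gamma\bar v$. By Cauchy–Schwarz, the form is nonnegative when
$$\frac\lambda{m-1}+\frac{\gamma^2}\beta\le1.$$
Since $\beta-\gamma^2=1/\lambda$, this is equivalent to $m-1\ge\lambda^2\beta$. That holds because $\beta\le\gamma^2+(1-\gamma)/2\le1$.

**Part 2: a consequence of coverage.** Let $\Gamma$ be the nonnegative matrix on state-action pairs with entries $\Gamma((s,a),(s',b))=\mathbb P(S'=s'\mid s,a)$. Regard $\mu$ as a row vector, and put $\Sigma_x=\sum_{n\ge0}x^n\Gamma^{n+1}$.

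For the uniformly random policy started from $\nu$, we have $(\mu\Gamma^{n+1})(s,b)=k^n\,\mathbb P(S_n=s)$. Since $k\gamma^2\le\gamma$, condition (D) gives $\mu\Sigma_{\gamma^2}\le(\lambda/2)\mu$ entrywise. Expand $\beta^n=(\gamma^2+1/\lambda)^n$ binomially. All terms are nonnegative, so we may rearrange them to obtain
$$\mu\Sigma_\beta=\sum_{j\ge0}\lambda^{-j}\mu\,\Sigma_{\gamma^2}^{\,j+1}\le\frac\lambda2\sum_{j\ge0}2^{-j}\mu=\lambda\mu.\tag{10}$$

**Part 3: the risk.** Let $\psi=(\beta\Gamma u-u)_+$. By (8), the inequality $G\ge0$, and conditional Jensen,
$$L(f)\ge(m-1)\|\delta\|_\mu^2+2\,\mathbb E_\nu G+\mu\Gamma u+\lambda\mu\psi.$$
Iterating $-u\le\psi+\beta\Gamma(-u)$ gives
$$-\mu\Gamma u\le\sum_{n<N}\beta^n\mu\Gamma^{n+1}\psi-\beta^N\mu\Gamma^{N+1}u.$$
The last term tends to zero as $N\to\infty$, because the series $\mu\Sigma_\beta$ converges. By (10), $-\mu\Gamma u\le\lambda\mu\psi$. It follows that $L(f)\ge\mathbb E_\mu[\delta^2+2PG]$.

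Inequality (9) and Lemma 1 give both stated bounds. At $\iota\circ Q^\star$ we have $\delta=W=u=0$, so the risk is zero. Exactness follows as in Theorem 1. ∎

## C Proofs of the impossibility results

### C.1 Exact losses are constant on solutions of a Bellman equation

Fix the transition probabilities of an MDP in either setting. Give each state-action pair $j$ a Bernoulli reward, independent of the successor, with mean $p_j\in(0,1)$. Let $Q^p$ be the optimal action values, and define
$$L_j(q;p_j)=\mathbb E[\varphi(\iota\circ q;Z)\mid(S,A)=j].$$

**Lemma 3.** *Suppose the loss is exact, with encoder $\iota$, for all $p$ and all $\mu$ in a nonempty relatively open subset of the simplex. Then $B_j(p)=L_j(Q^p;p_j)$ depends on $p$ only through $p_j$.*

*Proof.* Each $L_j(q;\cdot)$ is a polynomial of degree at most $m$. By the boundedness condition, its coefficients are bounded uniformly over the tables $q=Q^{p'}$. For each admissible $\mu$, exactness gives
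$$\sum_j\mu_jB_j(p)=\min_{p'}\sum_j\mu_jL_j(Q^{p'};p_j),$$
so the left side is Lipschitz in $p$. The admissible vectors $\mu$ span the whole space. Hence each $B_j$ is Lipschitz.

By Rademacher's theorem, all the $B_j$ are differentiable at almost every $p$. Fix such a $p$. The function
$$p'\longmapsto\sum_j\mu_j\big[L_j(Q^p;p_j')-B_j(p')\big]$$
is nonnegative and vanishes at $p'=p$, so its gradient there is zero. This holds for a spanning set of $\mu$, so each bracket has zero gradient. Thus $\partial_iB_j(p)=0$ for $i\ne j$. A Lipschitz function on a cube whose $i$th partial derivative vanishes almost everywhere does not depend on its $i$th coordinate. ∎

### C.2 Proof of Proposition 1

Take two states, with $\rho$ concentrated on $s_1$ and both actions at $s_1$ leading to $s_2$. Since $C>4$, every $\mu$ near the uniform distribution satisfies (E). Suppose an exact convex loss with the identity encoder exists.

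Let $p^0$ have all means equal to $1/2$. Let $p^\pm$ agree with $p^0$ at $s_1$ and have means $(\frac12\pm\frac14,\frac12\mp\frac14)$ at $s_2$. The table $q=(Q^{p^+}+Q^{p^-})/2$ agrees with $Q^{p^0}$ at $s_2$ and exceeds it by $1/4$ at $s_1$.

For a pair $j$ at $s_1$, convexity and Lemma 3 give $L_j(q;\frac12)\le B_j(p^0)$. For a pair at $s_2$, equality holds because only the score of $s_2$ enters the loss. Thus $q\ne Q^{p^0}$ minimizes the risk under $p^0$, a contradiction. ∎

### C.3 Proof of Theorem 2(ii)

Since $k\gamma>1$, we can choose $\omega$ with $\gamma<\omega<\min\{1,k\gamma^2\}$. Set
$$C_0=\frac{4k}{(\omega-\gamma)(1-\omega)}.$$
Suppose a convex loss is exact under (D) for some $C>C_0$. Let $M$ bound its absolute value when rewards are binary and the scores encode vectors in $[0,(1-\gamma)^{-1}]^k$. We will show that a certain mixed second difference of the loss vanishes, and that this contradicts exactness.

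**Part 1: the processes.** For $n\ge1$, take a root $o$ and two chains $s_0^\pm,\dots,s_{n+1}^\pm$. Every action moves $s_i^\pm$ to $s_{i+1}^\pm$, and the last state of each chain is absorbing. Every action at $o$ leads to $s_0^+$ with probability $\sigma\in\{1/4,3/4\}$ and otherwise to $s_0^-$. Let $\rho$ be concentrated on $o$.

Assign level $0$ to $o$ and level $i+1$ to $s_i^\pm$. Let $\mu$ give level $l$ total mass $\omega^l/\Omega$, spread uniformly over its state-action pairs. The normalizer satisfies $1\le\Omega\le(1-\omega)^{-1}$.

Both $\rho$ and $\nu$ give level $l$ mass at most $2\omega^{l-1}$. Started from either, the discounted occupancy of level $l$ is at most
$$\sum_{j\le l}2\omega^{j-1}\gamma^{l-j}\le\frac{2\omega^l}{\omega-\gamma}.$$
Each pair at that level has mass at least $(1-\omega)\omega^l/(2k)$. So $\mu$ satisfies (D) with constant $C_0$, and every nearby distribution satisfies it with constant $C$. Lemma 3 applies.

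Put $c=1/(2(1-\gamma))$. Any table $q$ with entries within $1/5$ of $c$ equals $Q^{p'}$ for the means $p'=q-\gamma P\max_aq(\cdot,a)$, which lie in $(0,1)$. For such tables, Lemma 3 gives the implication
$$q\text{ satisfies the Bellman equation at }j\text{ with mean }p_j\quad\Longrightarrow\quad L_j(q;p_j)=L_j(Q^p;p_j).\tag{11}$$
Only the entries at the state of $j$ and at its successors matter in (11).

**Part 2: the loss at the root.** An observation at the root has a *pattern* $\zeta$, which records the action, the $m$ rewards, and the chain entered by each transition. For $x,y\in[0,1/10]$, let $g_\zeta(x,y)$ be the loss on this pattern when the scores at $o$, $s_0^+$, and $s_0^-$ respectively encode
$$(c+\gamma x/2)\mathbf 1,\qquad(c+y)\mathbf 1,\qquad(c-y)\mathbf 1.$$
The function $g_\zeta$ does not depend on $n$ or $\sigma$. These values satisfy the Bellman equations at the root exactly when the root's reward mean is
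$$\tfrac12+\tfrac\gamma2(x-y)\quad\text{if }\sigma=\tfrac34,\qquad\qquad\tfrac12+\tfrac\gamma2(x+y)\quad\text{if }\sigma=\tfrac14.\tag{12}$$

Fix a square $[x,x+\varepsilon]\times[y,y+\varepsilon]\subset[0,1/10]^2$ with $\varepsilon\le\gamma^n/10$, and write
$$\square g_\zeta=g_\zeta(x,y)+g_\zeta(x+\varepsilon,y+\varepsilon)-g_\zeta(x+\varepsilon,y)-g_\zeta(x,y+\varepsilon).$$
We claim that, for every pattern,
$$|\square g_\zeta|\le2Mk\,16^m(\omega/k)^n.\tag{13}$$

Choose either diagonal of the square. By (12), we can choose $\sigma$ and a reward mean in $[1/4,3/4]$, common to all actions at the root, so that both corners of the chosen diagonal satisfy the root's equations. Every pattern then has conditional probability at least $1/(k16^m)$.

Let $c^+=c+y$ and $c^-=c-y-\varepsilon$. Give every pair on chain $\pm$ the reward mean $(1-\gamma)c^\pm$, so that $Q^\star=c^\pm$ along that chain.

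**Part 3: a competing score function.** Assign each state $s$ a random vector $\mathbf q(s)$ with the following law.

- At $o$, it is $(c+\gamma X/2)\mathbf 1$, where $X$ is uniform on $\{x,x+\varepsilon\}$.
- At $s_0^\pm$, it is $c^\pm\mathbf 1$ or $(c^\pm+\varepsilon)\mathbf 1$ with equal probability.
- At $s_i^\pm$ for $1\le i\le n$, it is $c^\pm\mathbf 1+\varepsilon\gamma^{-i}e_b$ with probability $\frac12k^{-i}$ for each standard basis vector $e_b$, and $c^\pm\mathbf 1$ otherwise.
- At $s_{n+1}^\pm$, it is $c^\pm\mathbf 1$.

All entries are within $1/5$ of $c$. Define $f(s)=\mathbb E\,\iota(\mathbf q(s))\in\mathcal K$.

By convexity, the loss of $f$ on an observation is at most the expected loss of $\iota\circ\mathbf q$ under *any* coupling of the vectors at the states in that observation. The coupling may vary with the observation, as in local marginal relaxations of graphical models [24]. We compare the conditional risks of $f$ and $\iota\circ Q^\star$ in four cases.

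*The pair $(s_i^\pm,a)$ with $i<n$.* Entry $a$ of $\mathbf q(s_i^\pm)$ is raised with probability $\frac12k^{-i}$. Some entry of $\mathbf q(s_{i+1}^\pm)$ is raised with the same probability. Couple these two events so that they coincide. The first increase is $\gamma$ times the second, so the Bellman equation at this pair holds surely. By (11), the conditional excess risk is at most zero.

*The pair $(s_n^\pm,a)$.* The equation fails only when entry $a$ is raised, which has probability $\frac12k^{-n}$. By (11), the conditional excess risk is at most $Mk^{-n}$.

*The absorbing states.* Here the two score functions agree.

*The root.* The uniform distribution on either diagonal is a valid coupling of $\mathbf q(o)$, $\mathbf q(s_0^+)$, and $\mathbf q(s_0^-)$. Using the chosen diagonal for every pattern would give the upper bound zero, by (11). Instead, use the other diagonal for the single pattern $\zeta$. The bound becomes $-\frac12\mathbb P(\zeta\mid S=o)\,D$, where $D$ is the sum of $g_\zeta$ over the chosen diagonal minus its sum over the other.

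The root has mass $1/\Omega$, and the states $s_n^\pm$ together have mass $\omega^{n+1}/\Omega$. Since $\iota\circ Q^\star$ minimizes the risk,
$$0\le-\frac{D}{2k\,16^m}\mathbf 1\{D>0\}+M\omega^{n+1}k^{-n}.$$
The two choices of diagonal give $D=\square g_\zeta$ and $D=-\square g_\zeta$. This proves (13).

**Part 4: the contradiction.** Divide $[0,1/10]^2$ into $N^2$ equal squares, with $N=\lceil\gamma^{-n}\rceil$. Their mixed differences sum to the mixed difference over the whole square. By (13), the latter has absolute value at most
$$8Mk\,16^m\Big(\frac\omega{k\gamma^2}\Big)^n.$$
Letting $n\to\infty$ shows that, for every pattern $\zeta$,
$$g_\zeta(0,0)+g_\zeta(\tfrac1{10},\tfrac1{10})=g_\zeta(\tfrac1{10},0)+g_\zeta(0,\tfrac1{10}).\tag{14}$$

Now take $\sigma=3/4$ and root reward mean $1/2$. For $y\in\{0,1/10\}$, give the two chains the values $c\pm y$. By (12), the true root value corresponds to $x=y$. The root is never a successor, so changing its score affects only observations at the root. The second condition of Definition 1 therefore implies
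$$\mathbb E\,g_\zeta(0,0)<\mathbb E\,g_\zeta(\tfrac1{10},0),\qquad\mathbb E\,g_\zeta(\tfrac1{10},\tfrac1{10})<\mathbb E\,g_\zeta(0,\tfrac1{10}).$$
The law of $\zeta$ is the same in both inequalities. Their sum contradicts (14). ∎

## D Proofs for consistency above the threshold

### D.1 Proof of Theorem 3

Write $c_j=4^{1-j}$, $\alpha=4/(m-1)$, and $\vartheta=(1+1/(\alpha\kappa))^{-1}$.

**Part 1: convexity.** For real $x_1,\dots,x_J$ and $x_0=0$, let $|x|_c^2=\sum_jc_jx_j^2$. The shifted sequence $(x_{j-1})_j$ has norm at most $|x|_c/2$. The triangle inequality thus gives
$$\sum_jc_jx_j^2\le4\sum_jc_j(x_j-x_{j-1})^2.$$
In (1), the only nonconvex term is $-\overline{y^2}/(m-1)$, whose quadratic part is $-\gamma^2\overline{v^2}/(m-1)$. Applying the last display at each successor shows that the quadratic part of (6) is nonnegative. Hence the loss is convex.

**Part 2: a minimizer below $V^\star$.** The risk is
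$$L(f)=\sum_jc_j\big\{\|q_j-r-\gamma Pv_j\|_\mu^2+\alpha\|v_j-v_{j-1}\|_\nu^2\big\}.$$
It has a minimizer, because a quadratic that is bounded below on a polyhedron attains its infimum [10]. Given $v_j$, an optimal feasible choice is $q_j=r+\gamma Pv_j-w_{v_j}$, with $w_v$ as in Lemma 2. The first term then equals $F(v_j)$, where $F(v)=\|w_v\|_\mu^2$.

Replacing $v$ by $\min\{v,V^\star\}$ does not increase $w_v$. Indeed, at a state where $v\le V^\star$, the replacement can only lower the successor values. At any other state, the new violation is at most $(Q^\star-V^\star)_+=0$.

Truncating all heads also does not increase any $|v_j-v_{j-1}|$, and it leaves $v_0=0$ unchanged. So some minimizer $f^\circ$ has $D_j:=V^\star-v_j^\circ\ge0$ for all $j$, with $q_j^\circ$ chosen as above. Lemma 2 gives
$$\|D_j\|_\nu^2\le\kappa F(v_j^\circ).\tag{15}$$

**Part 3: contraction.** Fix $j$ and $\tau\in[0,1]$, and replace $D_i$ by $\tau D_i$ for every $i\ge j$. Since $Q^\star\le V^\star$, we have $F(V^\star-\tau D)\le\tau^2F(V^\star-D)$. The terms of the risk with index above $j$ therefore do not increase. By minimality,
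$$\tau^2F(v_j^\circ)+\alpha\|\tau D_j-D_{j-1}\|_\nu^2$$
is minimized over $[0,1]$ at $\tau=1$. Its derivative there is nonpositive, which means
$$F(v_j^\circ)+\alpha\|D_j\|_\nu^2\le\alpha\langle D_j,D_{j-1}\rangle_\nu.\tag{16}$$
Combining (15) and (16) gives $\|D_j\|_\nu\le\vartheta\|D_{j-1}\|_\nu$. Hence $\|D_j\|_\nu\le\vartheta^j/(1-\gamma)$.

Because $\kappa\ge1$ and $\alpha\le4$, we have $\alpha\le5\vartheta$. So (16) also gives $F(v_J^\circ)\le5\vartheta^{2J}/(1-\gamma)^2$. Since $Q^\star-q_J^\circ=\gamma PD_J+w_{v_J^\circ}$ and $\|PD\|_\mu\le\|D\|_\nu$,
$$\|q_J^\circ-Q^\star\|_\mu\le\frac{(1+\sqrt5)\,\vartheta^J}{1-\gamma}\le\frac{4\vartheta^J}{1-\gamma}.$$

**Part 4: approximate minimizers.** Let $\tilde q_j=q_j-q_j^\circ$ and $\tilde v_j=v_j-v_j^\circ$. First-order optimality for a quadratic over a convex set gives
$$L(f)-L^\star\ge\sum_jc_j\big\{\|\tilde q_j-\gamma P\tilde v_j\|_\mu^2+\alpha\|\tilde v_j-\tilde v_{j-1}\|_\nu^2\big\}.$$
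By the triangle inequality and Cauchy–Schwarz,
$$\|\tilde q_J\|_\mu\le\|\tilde q_J-\gamma P\tilde v_J\|_\mu+\sum_j\|\tilde v_j-\tilde v_{j-1}\|_\nu\le\Big(4^{J-1}+\frac{4^J}{3\alpha}\Big)^{1/2}\sqrt{L(f)-L^\star}.$$
The quantity in parentheses equals $4^{J-1}(m+2)/3$, which is at most $4^{J-1}m$. Adding the bound from Part 3 completes the proof. ∎

### D.2 Proof of Proposition 2

The risk is
$$L=\mathbb E_\nu v+\lambda\,\mathbb E_\mu\Big[(q-v)_++\frac{\delta^2}{2\eta}+\frac\eta2\Big].$$
It is jointly convex because $\delta$ is affine in $(v,q)$. We have $\delta^2/(2\eta)+\eta/2\ge|\delta|$ and $(q-v)_++|\delta|\ge w_v$. Apply Lemma 2 with $p=1$ to two thirds of the penalty, and use $\lambda/3\ge1$ for the rest. This gives
$$L-\mathbb E_\nu V^\star\ge\mathbb E_\nu(v-V^\star)+2\,\mathbb E_\nu(V^\star-v)_++\mathbb E_\mu|\delta|=\mathbb E_\nu|v-V^\star|+\mathbb E_\mu|\delta|.$$
The right side is at least $\mathbb E_\mu|q-Q^\star|$, since $q-Q^\star=\delta+\gamma P(v-V^\star)$. Also $L(V^\star,Q^\star,\eta)=\mathbb E_\nu V^\star+\lambda\eta/2$. Letting $\eta\to0$ identifies $L^\star$.

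For the second claim we use the following standard result [23, Ch. 14]. Run projected stochastic gradient descent from the origin on a convex function over a ball of radius $B$. Suppose the stochastic subgradients are unbiased with norm at most $\Lambda$, and use step size $B/(\Lambda\sqrt n)$. Then the average iterate has expected suboptimality at most $B\Lambda/\sqrt n$.

On our ball, $|q-y_i|\le3B$ and $\|\nabla(q-y_i)\|\le2$, so $\|\nabla U\|\le12B$. Differentiating (7) term by term gives an unbiased subgradient of the risk, with norm at most
$$1+2\lambda+6\lambda B/\eta\le5\lambda n^{1/4}.$$
Comparing with $\theta^\star$, the expected value of $L-L^\star$ at the average iterate is at most
$$5\lambda Bn^{-1/4}+\frac{\lambda\eta}2\le\frac{20\,CB}{1-\gamma}\,n^{-1/4}.$$
The first claim and Lemma 1 give the regret bound. ∎

## References

[1] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 2012.

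[2] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

[3] P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 2006.

[4] J. Bas-Serrano, S. Curi, A. Krause, and G. Neu. Logistic Q-learning. *AISTATS*, 2021.

[5] S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.

[6] C. Cheng and J. Duchi. Some robustness properties of label cleaning. arXiv:2509.11379, 2025.

[7] R. Cottle, J.-S. Pang, and R. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[8] D. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.

[9] Y. Duan, C. Jin, and Z. Li. Risk bounds and Rademacher complexity in batch reinforcement learning. *ICML*, 2021.

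[10] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

[11] Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.

[12] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[13] N. Laha, A. Sonabend-W, R. Mukherjee, and T. Cai. Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. *Annals of Statistics*, 2024.

[14] D. Lee and H. Yang. Bellman residual minimization for control: Geometry, stationarity, and convergence. arXiv:2601.18840, 2026.

[15] J. Lee, W. Jeon, B.-J. Lee, J. Pineau, and K.-E. Kim. OptiDICE: Offline policy optimization via stationary distribution correction estimation. *ICML*, 2021.

[16] F. Lu and S. Meyn. Convex Q learning in a stochastic environment. *IEEE Conference on Decision and Control*, 2023.

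[17] D. Malioutov, J. Johnson, and A. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 2006.

[18] A. Manne. Linear programming and sequential decisions. *Management Science*, 1960.

[19] R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 2008.

[20] J. Peters, K. Mülling, and Y. Altün. Relative entropy policy search. *AAAI*, 2010.

[21] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 1976.

[22] S. Schmitt, J. Shawe-Taylor, and H. van Hasselt. Chaining value functions for off-policy learning. *AAAI*, 2022.

[23] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[24] M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 2008.

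[25] T. Xie and N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.

[26] W. Zhan, B. Huang, A. Huang, N. Jiang, and J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.
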